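# THE LOGARITHMIC SOBOLEV CONSTANT OF A RANDOM REGULAR GRAPH

Claude

*Autonomous unpublished manuscript*

*Let $\alpha$ be the log-Sobolev constant of simple random walk on a uniformly chosen $r$-regular graph with $n$ vertices, where $r\ge3$ is fixed. We compute $1/\alpha$ up to an error that tends to zero in probability. Deterministic terms of orders $\log n$, $(\log n)^{1/3}$ and $\log\log n$ are followed by a bounded random term, which is a strictly decreasing function of the girth. Thus $1/\alpha$, centered but not rescaled, has a discrete limit law. Extremal functions concentrate around a shortest cycle and have an Airy profile. The expansion also holds for every asymptotically Ramanujan sequence in which balls of radius $c\log n$ contain at most one cycle. We determine to the same accuracy the least value of $1/\alpha$ among all $r$-regular graphs on $n$ vertices.*

## 1. Introduction

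Diaconis and Saloff-Coste [6] showed that the log-Sobolev constant of a typical regular graph is much smaller than its spectral gap. In the same paper they computed the log-Sobolev constant of the complete graph. We ask how the constant of a random regular graph fluctuates, and which feature of the graph causes the fluctuation. The feature turns out to be the length of the shortest cycle, and the proof starts from their computation for the complete graph.

Fix $r\ge3$. Let $G$ be a simple connected $r$-regular graph with $n$ vertices, adjacency operator $A$ and girth $g(G)$. Simple random walk has kernel $K=A/r$ and uniform stationary measure $\pi$. Put
$$\mathscr E(f,f)=\tfrac12\sum_{u,v}(f(u)-f(v))^2K(u,v)\pi(u),\qquad \mathscr L(f)=\pi\Big(f^2\log\frac{f^2}{\pi(f^2)}\Big).$$
The spectral gap and the log-Sobolev constant are
$$\lambda=\inf\frac{\mathscr E(f,f)}{\operatorname{Var}_\pi(f)},\qquad \alpha=\inf\frac{\mathscr E(f,f)}{\mathscr L(f)},\tag{1.1}$$
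where the infima are over functions with nonzero denominator. The constant $\alpha$ gives the exact rate of hypercontractivity of the walk ([6], Theorem 3.5).

Set $q=r-1$ and $\lambda_r=1-2\sqrt q/r$. By Friedman's theorem [9], a random $r$-regular graph has $\lambda\ge\lambda_r-o(1)$ with high probability. Corollary A.4 of [6] and a point mass in (1.1) then give
$$\frac{\lambda_r-o(1)}{\log n}\le\alpha\le\frac1{\log n}.\tag{1.2}$$
The upper bound holds for every $G$.

Some constants are needed to go further. Let $-a=-2.338\ldots$ be the largest zero of the Airy function. Put
$$\psi(s)=\frac{\operatorname{Ai}(s-a)}{\operatorname{Ai}'(-a)},\qquad h=-\int_0^\infty\psi^2\log\psi^2\,ds,$$
so that $\psi^2$ is a probability density on $(0,\infty)$ with entropy $h$. With $\nu=r/\sqrt q-2$, define
$$\Theta(w)=aw\log q+\log w+h-\log q,\qquad w_n=\Big(\frac{\log n}{\nu\log q}\Big)^{1/3},\qquad b_n=\log n-\Theta(w_n).\tag{1.3}$$
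For $3\le k<\infty$, let
$$\gamma_k=\max_y\Big\{\log q\sum_{i\in\mathbb Z_k}\sum_{m\in\mathbb Z}q^{-|m|/2}y_iy_{i+m}+\sum_{i\in\mathbb Z_k}y_i^2\log y_i^2\Big\}-\log(q-1),\tag{1.4}$$
where $y$ ranges over the unit vectors of $\ell^2(\mathbb Z_k)$. We will see that $\gamma_k$ decreases strictly to
$$\gamma_\infty=\frac{q+1}{q-1}\log q-\log(q+1).$$

**THEOREM 1.1.** *Fix $r\ge3$. Let $G_n$ be uniform among the simple $r$-regular graphs on $n$ labelled vertices, and let $n\to\infty$ with $rn$ even.*

(i) *In probability,*
$$\frac{\lambda_r}{\alpha(G_n)}-b_n-\gamma_{g(G_n)}\longrightarrow0 .$$

(ii) *The law of $\lambda_r/\alpha(G_n)-b_n$ converges to the law that gives $\gamma_k$ the mass*
$$(1-e^{-\theta_k})\exp\Big(-\sum_{3\le j<k}\theta_j\Big),\qquad\theta_j=\frac{q^j}{2j},\quad 3\le k<\infty .$$

(iii) *With probability tending to one, the infimum defining $\alpha$ is attained. For any choice of minimizers $f_n\ge0$ with $\sum f_n^2=1$, there are shortest cycles $C_n$ such that the law of $d(\cdot,C_n)/w_n$ under $f_n^2$ converges weakly, in probability, to $\psi(s)^2ds$.*

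The spectral gap behaves very differently. Its fluctuations have order $n^{-2/3}$ and follow the Tracy–Widom law; see Huang, McKenzie and Yau [11]. The fluctuations of $\alpha$ have order $(\log n)^{-2}$, and with high probability the girth can be recovered from $r$, $n$ and $\alpha$.

**EXAMPLE 1.1.** *Cubic graphs.* For $r=3$, the Appendix gives
$$\gamma_k=(3+2\sqrt2)\log2-\log k,\qquad 3\le k\le11 .$$
The limiting probability that the girth exceeds 11 is less than $e^{-200}$. Outside that event,
$$\frac{\lambda_3}{\alpha(G_n)}=\log\frac n{g(G_n)}-aw_n\log2-\log w_n-h+(4+2\sqrt2)\log2+o(1)$$
in probability. About 74% of large cubic graphs contain a triangle. For a typical one of these, $1/\alpha$ exceeds its typical value at girth 4 by about $\log(4/3)/\lambda_3\approx5.03$.

Half of Theorem 1.1(i) holds for every regular graph. This gives a counterpart for $\alpha$ of the Alon–Boppana bound [14].

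**THEOREM 1.2.** *Fix $r\ge3$, and let $\alpha^*(n)$ be the largest log-Sobolev constant of a simple connected $r$-regular graph on $n$ vertices. As $n\to\infty$ with $rn$ even,*
$$\frac{\lambda_r}{\alpha^*(n)}=b_n+\gamma_\infty+o(1).$$
*The girth tends to infinity along any sequence of graphs with $\lambda_r/\alpha=b_n+\gamma_\infty+o(1)$.*

So a typical graph misses the optimum in the constant term. The Ramanujan graphs of Lubotzky, Phillips and Sarnak [13] attain it.

The paper is arranged in this way. Section 2 introduces the model graphs, which are the regular tree and the infinite regular graphs with one cycle. Section 3 minimizes energy plus entropy on them. The main difficulty is that functions need not be radial, and it is handled by a sharp entropy inequality on each sphere. Section 4 passes to finite graphs, and Section 5 deduces Theorems 1.1 and 1.2. The Appendix solves the variational problem behind (1.4).

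We close with earlier work. Lemma 4.2 of [6] shows that $\alpha=O(\log\log n/\log n)$ in fixed degree, and Bobkov and Tetali [2] study modified log-Sobolev constants of expanders. We know of no earlier estimate of $\alpha$ for random regular or Ramanujan graphs that goes past the leading order. Exact values are known for cycles and some small chains; see Chen, Liu and Saloff-Coste [4] and Frank and Ivanisvili [8]. Salez and Youssef [17] study the regularity of extremal functions for general chains. The variational problem of Section 3 also governs the parabolic Anderson model on trees. There, den Hollander, König and dos Santos [10] identify an optimal tree when the coefficient of the entropy is large enough. In our setting that coefficient tends to zero.

Several tools are borrowed. The use of the Euler–Lagrange equation comes from Rothaus [16] and the Appendix of [6]. Separation of variables on trees is classical [7], as is the localization formula of Section 4.2 [5]. Theorem 3.1 is a tree analogue of Beckner's conformally invariant log-Sobolev inequality on the sphere [1]. The rearrangement in the Appendix is in the spirit of Pruss [15].

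## 2. Preliminaries

This section rewrites the log-Sobolev inequality for counting measure and records two results from [6]. It then defines the model graphs and a functional on the boundaries of their finite subsets.

**2.1. Notation.** From now on, norms and inner products refer to counting measure. Constants $C$ may depend on $r$. Put
$$t=q^{-1/2},\qquad\beta=\frac{\log q}{q-1},\qquad H(x)=-\sum_e x_e^2\log\frac{x_e^2}{\|x\|^2}.$$
The functional $H$ is nonnegative and homogeneous of degree 2. If the index set is cut into blocks and $x^{(i)}$ are the restrictions of $x$ to the blocks, then
$$H(x)=\sum_iH(x^{(i)})+H\big((\|x^{(i)}\|)_i\big).\tag{2.1}$$
If $x^2=\sum_\omega u_\omega^2$ pointwise, then, with $\mathrm{KL}$ denoting relative entropy,
$$H(x)-\sum_\omega H(u_\omega)=\sum_\omega\|u_\omega\|^2\,\mathrm{KL}\Big(\frac{u_\omega^2}{\|u_\omega\|^2}\,\Big|\,\frac{x^2}{\|x\|^2}\Big)\ge0.\tag{2.2}$$

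On any $r$-regular graph, set $D(f)=2\|f\|^2-t\langle Af,f\rangle$. For a finite graph, write
$$L=\log n,\qquad Y=\lambda_r/\alpha,\qquad\varepsilon=\nu/Y .$$
If $\|f\|=1$, then $\alpha^{-1}\langle(I-K)f,f\rangle=Y+\varepsilon^{-1}D(f)$. The log-Sobolev inequality therefore reads
$$L\le Y+\varepsilon^{-1}D(f)+H(f),\qquad\|f\|=1.\tag{2.3}$$

We use two results from the Appendix of [6]. The first is the sharp inequality for the complete graph: for $l\ge3$ and $x\in\mathbb R^l$,
$$\|x\|^2\log l-H(x)\le\frac{l\log(l-1)}{l-2}\Big(\|x\|^2-\frac1l\Big(\sum_ex_e\Big)^2\Big).\tag{2.4}$$
The second is Rothaus's alternative. If $\alpha<\lambda/2$, then the infimum defining $\alpha$ is attained at a nonconstant $f\ge0$. Every such minimizer with $\|f\|=1$ satisfies
$$(I-K)f=\alpha f\log(nf^2).\tag{2.5}$$

**2.2. The model graphs.** For $3\le k<\infty$, let $U_k$ be the connected $r$-regular graph with exactly one cycle, of length $k$. Let $U_\infty$ be the $r$-regular tree. On $U_k$, set
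$$Q(u,v)=\sum t^{\,\text{length}},$$
where the sum is over nonbacktracking walks from $u$ to $v$. On the tree, $Q(u,v)=t^{d(u,v)}$. On the cycle of $U_k$, $Q$ is the matrix of the operator
$$(Py)_i=\sum_{m\in\mathbb Z}t^{|m|}y_{i+m},\qquad\text{with symbol}\quad\widehat P(\theta)=\frac{q-1}{q+1-2\sqrt q\cos\theta}.$$

A *core* is a finite, nonempty, connected set $\Lambda\subset U_k$ that contains the cycle if there is one. Let $\partial\Lambda$ be the set of vertices at distance 1 from $\Lambda$. Each $e\in\partial\Lambda$ has a unique neighbor $\bar e\in\Lambda$. Removing end steps from a walk shows that, for $e,e'\in\partial\Lambda$ and $v\in\Lambda$,
$$Q(e,v)=tQ(\bar e,v),\qquad Q(e,e')=t^2Q(\bar e,\bar e')+(1-t^2)\mathbf 1_{e=e'}.\tag{2.6}$$
For $x:\partial\Lambda\to\mathbb R$, define
$$\mathcal Q(x)=\beta\sum_{e,e'}Q(\bar e,\bar e')x_ex_{e'},\qquad J(x)=\mathcal Q(x)-H(x).$$

To *refine* $x$ at $e$, add $e$ to $\Lambda$ and give the value $tx_e$ to each of the $q$ new boundary points. This preserves $\|x\|$. By (2.6) and (2.1), it adds $x_e^2\log q$ to both $\mathcal Q$ and $H$. Hence *refinement preserves $J$*.

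## 3. Entropy and energy on the model graphs

Section 3.1 gives the sharp upper bound for $J$. Section 3.2 decomposes $D$ and $\mathcal Q$ in a common basis. This leaves a problem on the half-line, solved in Section 3.3. Section 3.4 combines these results.

**3.1. The boundary inequality.**

**THEOREM 3.1.** *For every core of the tree and every $x$, we have $J(x)\le\gamma_\infty\|x\|^2$. Equality holds when the core is one vertex and $x$ is constant.*

PROOF. When $\Lambda$ is one vertex, the statement is (2.4) with $l=r$. We proceed by induction on $|\Lambda|$. Let $|\Lambda|\ge2$, and let $x$ maximize $J$ on the unit sphere. We may take $x\ge0$. In fact $x>0$, because raising a zero coordinate to $s$ and renormalizing gains order $s$ in $\mathcal Q$ and costs only $O(s^2\log(1/s))$.

The Lagrange conditions give a constant $c$ such that, with $\phi(s)=s(c-\log s^2)$,
$$\beta\sum_{e'}Q(\bar e,\bar e')x_{e'}=\phi(x_e)\quad\text{for all }e,$$
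$$\mathcal Q(\xi)-\sum_e\phi'(x_e)\xi_e^2\le0\quad\text{for all }\xi\perp x .$$
Since $Q(v,v)=1$ and $0\le Q\le1$, the form $\mathcal Q$ is nonnegative on the plane spanned by any two coordinates. That plane contains a nonzero vector orthogonal to $x$. So at most one coordinate has $\phi'(x_e)<0$.

The tree $\Lambda$ has at least two leaves. At one of them, say $v$, all $q$ adjacent boundary points satisfy $\phi'(x_e)\ge0$. They have the same value of $\phi(x_e)$, and $\phi$ is injective on the interval $\{\phi'\ge0\}$. So these $q$ coordinates are equal. Thus $x$ is a refinement of a vector on $\partial(\Lambda\setminus\{v\})$, to which the induction hypothesis applies. □

Theorem A.1 of the Appendix derives from this the corresponding result for one cycle. Together they say that, for every core of $U_k$,
$$J(x)\le\gamma_k\|x\|^2,\qquad3\le k\le\infty.\tag{3.1}$$

**3.2. Separation of variables.** Let $S_0$ be the cycle of $U_k$, or a single vertex if $k=\infty$. Let $S_m$ be the set of vertices at distance $m$ from $S_0$. For $m\ge1$, $S_m$ is the boundary of a core. A vertex of $S_m$ has $d_m$ neighbors in $S_{m+1}$, called its children. Here $d_m=q$ for $m\ge1$, while $d_0=q-1$ if $k<\infty$ and $d_0=q+1$ if $k=\infty$. Define isometries
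$$E:\ell^2(S_m)\to\ell^2(S_{m+1}),\qquad(Ex)(e)=x(\bar e)/\sqrt{d_m}.$$
By Theorems 3.1 and A.1, equality holds in (3.1) at $x=Ey$ for some unit vector $y\in\ell^2(S_0)$.

Let $\Omega_0$ be an orthonormal eigenbasis for the adjacency operator of $S_0$, with eigenvalues $\mu_\omega$. For $j\ge1$, let $\Omega_j$ be an orthonormal basis of $\ell^2(S_j)\ominus E\ell^2(S_{j-1})$. Put
$$\ell_\omega=\frac{d_0}{2q-d_0-\sqrt q\,\mu_\omega}\in(0,6)\quad(\omega\in\Omega_0),\qquad\ell_\omega=1-j\quad(\omega\in\Omega_j,\ j\ge1).$$
For $f\in\ell^2(U_k)$, let $f_m$ be its restriction to $S_m$. Set
$$u_\omega(m)=\langle f_m,E^{m-j}\omega\rangle,\qquad\omega\in\Omega_j,\ m\ge j .$$
We write $u_\omega$ for the sequence of these coefficients over $m\ge\max(j,1)$, and we place the term $u_\omega(m)$ at the point $m+\ell_\omega$.

Each $u_\omega$ is then a sequence $u_1,u_2,\ldots$ placed at points $s_i=s_1+i-1$, with $1\le s_1\le7$. For such a sequence, define
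$$\mathcal D(u)=\frac{u_1^2}{s_1}+\sum_{i\ge1}(u_{i+1}-u_i)^2 .$$

**LEMMA 3.2.** *With $c_\omega=t\sqrt{d_0}/(2-t\mu_\omega)$, we have*
$$D(f)=D_0+\sum_\omega\mathcal D(u_\omega),\qquad D_0=\sum_{\omega\in\Omega_0}(2-t\mu_\omega)\big(u_\omega(0)-c_\omega u_\omega(1)\big)^2,\tag{3.2}$$
$$\mathcal Q(f_m)=\log q\sum_{j\le m}\sum_{\omega\in\Omega_j}(m-1+\ell_\omega)\,u_\omega(m)^2,\qquad m\ge1.\tag{3.3}$$
*In particular, $D(f)\ge0$ and $\|f_0\|^2\le CD(f)$, with $C$ independent of $k$.*

PROOF. We have
$$\langle Af,f\rangle=\sum_{\Omega_0}\mu_\omega u_\omega(0)^2+2\sum_{m\ge0}\sqrt{d_m}\,\langle Ef_m,f_{m+1}\rangle .$$
So an element of $\Omega_j$ with $j\ge1$ contributes $\mathcal D(u_\omega)$ to $D(f)$. An element of $\Omega_0$ contributes
$$(2-t\mu)u(0)^2-2t\sqrt{d_0}\,u(0)u(1)+u(1)^2+\sum_{m\ge1}(u(m+1)-u(m))^2 .$$
Complete the square in $u(0)$ and use $1-t^2d_0/(2-t\mu)=1/(1+\ell)$. This proves (3.2). The last two assertions follow, since $2-t\mu\ge2-\sqrt2$.

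For $x\in\ell^2(S_1)$, we have $\mathcal Q(x)=\beta d_0\langle E^*x,QE^*x\rangle$. The restriction of $Q$ to $S_0$ is $1$ or $P$. In both cases $\beta d_0Q\omega=(\log q)\ell_\omega\omega$, which gives (3.3) for $m=1$. For $x\in\ell^2(S_m)$ with $m\ge2$, (2.6) gives
$$\mathcal Q(x)=\mathcal Q(E^*x)+\|E^*x\|^2\log q,$$
and (3.3) follows by induction. □

**3.3. The half-line.** Let $\varepsilon\to0$, and define $\delta$ by $\delta^3=\varepsilon\log q$. For a sequence placed as above, put
$$\mathcal A(u)=\mathcal D(u)+\delta^3\sum_is_iu_i^2 .$$

**LEMMA 3.3.** *The following hold uniformly in $s_1\in[1,7]$.*

(i) *Uniformly over finitely supported unit sequences $u$,*
$$\varepsilon^{-1}\mathcal A(u)+H(u)\ge\Theta(1/\delta)+\log q-o(1).$$
*If equality holds up to $o(1)$, then the law of $\delta i$ under $(u_i^2)$ tends to $\psi^2ds$.*

(ii) *The sequence $u_i=\delta^{1/2}\psi(\delta s_i)$ satisfies $\|u\|^2=1+O(\delta^2)$ and $\mathcal A(u)\le a\delta^2+O(\delta^4)$.*

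PROOF. Consider the form $\int_0^\infty(V'^2+sV^2)$ with the condition $V(0)=0$. It has discrete spectrum. Its lowest eigenvalue is $a$, which is simple with eigenfunction $\psi$.

(i) We may assume $\mathcal A(u)\le a\delta^2+\delta^{5/2}$. Otherwise the inequality holds with a margin that tends to infinity. Let $\hat u$ be the piecewise linear function with $\hat u(0)=0$ and $\hat u(s_i)=u_i$. Then
$$\int\hat u'^2=\mathcal D(u),\qquad\Big|\int\hat u^2-1\Big|\le C\mathcal D(u),\qquad\int s\hat u^2\le\sum s_iu_i^2+C\mathcal D(u).$$
The second relation holds because $u_1^2\le7\mathcal D(u)$ and
$$\int_{s_i}^{s_{i+1}}\hat u^2=\tfrac12(u_i^2+u_{i+1}^2)-\tfrac16(u_{i+1}-u_i)^2 .$$
The third holds because $\hat u^2$ lies below the linear interpolation of the values $u_i^2$.

Thus $V(s)=\delta^{-1/2}\hat u(s/\delta)$ satisfies $\int V^2=1+O(\delta^2)$, and
$$\mathcal A(u)\ge\delta^2\int(V'^2+sV^2)-O(\delta^5)\ge a\delta^2-O(\delta^4).\tag{3.4}$$
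We also get $\int(V'^2+sV^2)\le a+o(1)$. So, up to sign, $V\to\psi$ in the form norm, and hence uniformly.

Let $\bar V$ equal $\delta^{-1/2}u_i$ on $[\delta s_i,\delta s_{i+1})$, and $0$ on $[0,\delta s_1)$. The probability densities $\bar V^2$ converge uniformly to $\psi^2$, which gives the convergence in law. Moreover,
$$H(u)=\log(1/\delta)-\int\bar V^2\log\bar V^2\ge\log(1/\delta)+h-o(1).$$
The last step uses uniform convergence on a fixed bounded interval, and Fatou's lemma outside it, where $\bar V^2\le1$. With (3.4), this proves (i).

(ii) By the Cauchy–Schwarz inequality, $\mathcal D(u)\le\delta^2\int\psi'^2$. The midpoint rule and $\psi(0)=0$ give $\|u\|^2=1+O(\delta^2)$ and $\delta\sum s_iu_i^2=\int s\psi^2+O(\delta^2)$. □

**3.4. The minimum of energy plus entropy.**

**THEOREM 3.4.** *Let $\varepsilon\to0$ and $\delta^3=\varepsilon\log q$.*

(i) *Uniformly over $3\le k\le\infty$ and finitely supported unit vectors $f$ on $U_k$,*
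$$\varepsilon^{-1}D(f)+H(f)\ge\Theta(1/\delta)-\gamma_k-o(1).$$

(ii) *For each fixed $k\le\infty$, there are unit vectors $f\in\ell^2(U_k)$ for which equality holds up to $o(1)$.*

(iii) *Fix $k<\infty$. If finitely supported unit vectors $f$ give equality up to $o(1)$, then the law of $\delta\,d(\cdot,S_0)$ under $f^2$ tends to $\psi^2ds$.*

PROOF. Put $p_m=\|f_m\|^2$ and $N=\sum_{m\ge1}p_m=\sum_\omega\|u_\omega\|^2$. Apply (2.1) to the spheres, write $H(f_m)=\mathcal Q(f_m)-J(f_m)$ for $m\ge1$, and use Lemma 3.2. This gives the identity
$$\begin{aligned}\varepsilon^{-1}D(f)+H(f)={}&\varepsilon^{-1}D_0+H(f_0)+\varepsilon^{-1}\sum_\omega\mathcal A(u_\omega)\\&+H(\sqrt p)-N\log q-\sum_{m\ge1}J(f_m).\end{aligned}\tag{3.5}$$

(i) The numbers $\gamma_k$ are bounded, so we may assume $D(f)\le C\delta^2$. Then $N=1-O(\delta^2)$ by Lemma 3.2. Drop the first two terms on the right of (3.5). Use, in turn,

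- $J(f_m)\le\gamma_kp_m$, from (3.1);
- $H(\sqrt p)\ge H((\sqrt{p_m})_{m\ge1})\ge\sum_\omega H(u_\omega)$, from (2.1) and (2.2);
- Lemma 3.3(i) for each nonzero $u_\omega$, after normalization.

The resulting lower bound is $N(\Theta(1/\delta)-\gamma_k-o(1))$. Since $\Theta(1/\delta)=O(1/\delta)$, this proves (i).

(ii) Choose a unit vector $y=\sum_{\Omega_0}y_\omega\omega$ with $J(Ey)=\gamma_k$. For $\omega\in\Omega_0$, set
$$u_\omega(m)=y_\omega\delta^{1/2}\psi(\delta(m+\ell_\omega))\quad(m\ge1),\qquad u_\omega(0)=c_\omega u_\omega(1).$$
Set all other coefficients to zero. Then $D_0=0$, and $p_0$ and $H(f_0)$ are $O(\delta^3)$. By Lemma 3.3(ii), $N=1+O(\delta^2)$ and $\sum\mathcal A(u_\omega)\le a\delta^2+O(\delta^4)$.

The vector $f_m$ is a refinement of $x^{(m)}=\sum_\omega u_\omega(m)E\omega\in\ell^2(S_1)$. As $\delta m\to s$, we have $\delta^{-1/2}x^{(m)}\to\psi(s)Ey$. The function $J$ is continuous and homogeneous of degree 2 on $\ell^2(S_1)$, and $\psi$ decays faster than exponentially. Dominated convergence gives
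$$\sum_{m\ge1}J(f_m)\to\gamma_k,\qquad H(\sqrt p)=\log(1/\delta)+h+o(1).$$
Insert these in (3.5). Normalizing $f$ changes the result by $O(\delta)$, so the value is at most $\Theta(1/\delta)-\gamma_k+o(1)$. The reverse inequality follows from (i) by truncation.

(iii) Each of the three steps in (i) must now lose only $o(1)$ in total. Split $f_m$ into the $k$ blocks that descend from the vertices of the cycle. Then $\mathcal Q(f_m)$ is the sum of the tree forms of the blocks, plus $\beta\langle X,(P-I)X\rangle$, where $X=\sqrt{q-1}\,E^{*m}f_m$. Apply Theorem 3.1 to each block, with two extra boundary points of value zero. With (2.1), this gives
$$J(f_m)\le\gamma_\infty p_m+C\sum_{\omega\in\Omega_0}u_\omega(m)^2 .$$
But $\sum_mJ(f_m)\to\gamma_k>\gamma_\infty$. So, for each small $\varepsilon$, we can choose $\omega\in\Omega_0$ with $\|u_\omega\|$ bounded away from zero.

For this $\omega$, equality holds in Lemma 3.3(i) up to $o(1)$. Hence the law of $\delta m$ under $u_\omega^2/\|u_\omega\|^2$ tends to $\psi^2ds$. By (2.2) and Pinsker's inequality, $u_\omega^2/\|u_\omega\|^2$ is within $o(1)$ of $(p_m)$ in total variation. □

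## 4. Finite graphs

This section concerns a sequence of connected $r$-regular graphs with $n\to\infty$ and girths $g$. We use $L$, $Y$ and $\varepsilon$ from Section 2.1. Since $\alpha\le1/L$, we have $\varepsilon\to0$. Also $1/\delta=w_n(Y/L)^{1/3}$. Hence
$$Y=L+O(L^{1/3})\quad\text{implies}\quad1/\delta=w_n+o(1)\ \text{ and }\ \Theta(1/\delta)=\Theta(w_n)+o(1).\tag{4.1}$$

**4.1. Bounding $\alpha$ from above.**

**THEOREM 4.1.** *Every such sequence satisfies $\lambda_r/\alpha\ge b_n+\gamma_g-o(1)$.*

PROOF. By passing to subsequences, we may assume that $g$ is a constant $k$, or that $g\to\infty$. In the second case put $k=\infty$. In both cases $\gamma_g=\gamma_k+o(1)$. There is a covering map $\Pi:U_k\to G$. For $k<\infty$, it is obtained by sending the cycle to a shortest cycle of $G$ and extending outward.

Take $f$ from Theorem 3.4(ii), and let $\tilde f(v)$ be the norm of $f$ on $\Pi^{-1}(v)$. Then $\|\tilde f\|=1$, and $H(\tilde f)\le H(f)$ by (2.1). The edges above an edge $uv$ match the two fibers. So $D(\tilde f)\le D(f)$ by the Cauchy–Schwarz inequality. Now (2.3) gives
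$$L\le Y+\Theta(1/\delta)-\gamma_g+o(1).$$
If $Y\ge L$, there is nothing to prove. Otherwise this inequality gives $Y=L+O(L^{1/3})$, and (4.1) finishes the proof. □

**4.2. The matching bound.** We need two hypotheses.

(H1) $\lambda\ge\lambda_r-o(1)$.

(H2) For a fixed $c>0$, every ball of radius $R=\lfloor c\log n\rfloor$ induces a subgraph with at most one cycle.

**THEOREM 4.2.** *Under* (H1) *and* (H2), *$\lambda_r/\alpha=b_n+\gamma_g+o(1)$.*

The proof cuts off a minimizer around its largest value. The error is small if that value is not too small. The spectral gap gives a first bound on the value, and the cutoff itself improves it.

PROOF. For large $n$ we have $\alpha<\lambda/2$. Let $f\ge0$ be any minimizer with $\|f\|=1$. Let $o$ be a point where $f$ is largest, and write $f(o)^2=e^{-M}$. Constants may now depend on $c$.

*A first bound on $M$.* The function $\phi(s)=s\log(ns^2)$ satisfies $\phi'\le L-M+2$ on $(0,f(o)]$. By (2.5),
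$$\lambda\operatorname{Var}_\pi(f)\le\mathscr E(f,f)=\alpha\operatorname{Cov}_\pi(f,\phi(f))\le\alpha(L-M+2)\operatorname{Var}_\pi(f).$$
So $(\lambda/\lambda_r)Y\le L-M+2$. With (H1) and Theorem 4.1, this gives
$$M=o(L),\qquad1/\alpha=O(L).\tag{4.2}$$

*The cutoff.* Put
$$\tau=\frac{M+2}{2R}=o(1),\qquad\zeta(v)=e^{-\tau d(o,v)},\qquad\chi=(\zeta-e^{-\tau R})_+ .$$
We have $\|\zeta f-\chi f\|\le e^{-\tau R}=f(o)/e\le\|\zeta f\|/e$, so $\|\zeta f\|\le2\|\chi f\|$. For neighbors $u$ and $v$,
$$(\chi(u)-\chi(v))^2\le4\sinh^2(\tau/2)\,\zeta(u)\zeta(v).$$
Consider the identity
$$\langle(I-K)(\chi f),\chi f\rangle=\langle\chi^2f,(I-K)f\rangle+\tfrac12\sum_{u,v}K(u,v)f(u)f(v)(\chi(u)-\chi(v))^2 .$$
Its last term is at most $C\tau^2\langle K(\zeta f),\zeta f\rangle\le C\tau^2\|\chi f\|^2$. Set $\tilde f=\chi f/\|\chi f\|$. Dividing by $\alpha\|\chi f\|^2$ and using (2.5) and (4.2), we get
$$Y+\varepsilon^{-1}D(\tilde f)\le L+\sum\tilde f^2\log f^2+C\frac{(M+2)^2}L.\tag{4.3}$$

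The function $\tilde f$ is supported in the ball of radius $R$ around $o$. By (H2), this ball is isomorphic to an induced subgraph of $U_k$, where $k$ is the length of its cycle, or $\infty$ if it has none. In particular $k\ge g$. We may regard $\tilde f$ as a function on $U_k$ without changing $D(\tilde f)$ or $H(\tilde f)$.

*A second bound on $M$.* Lemma 3.2 gives $D(\tilde f)\ge0$, and $\log f^2\le-M$. So (4.3), Theorem 4.1 and (4.2) imply
$$M\le L-Y+C(M+2)^2/L\le CL^{1/3}+o(M+2).$$
Thus $M=O(L^{1/3})$, and the last term of (4.3) is $O(L^{-1/3})$. It also follows that $Y=L+O(L^{1/3})$.

*Conclusion.* We can now rewrite (4.3) as
$$Y+\varepsilon^{-1}D(\tilde f)+H(\tilde f)+\mathrm{KL}(\tilde f^2\,|\,f^2)\le L+o(1).\tag{4.4}$$
Theorem 3.4(i) and (4.1) give $Y\le b_n+\gamma_k+o(1)$. Since $\gamma_k\le\gamma_g$, this matches Theorem 4.1. □

**4.3. Extremal functions.**

**THEOREM 4.3.** *Assume* (H1) *and* (H2), *and suppose that $g$ is bounded. Let $f\ge0$ be minimizers with $\|f\|=1$. Then there are cycles $C_n$ of length $g$ such that the law of $d(\cdot,C_n)/w_n$ under $f^2$ tends to $\psi^2ds$.*

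PROOF. We may assume that $g$ is constant. By (4.4), (4.1) and Theorem 4.1,
$$\big[\varepsilon^{-1}D(\tilde f)+H(\tilde f)-\Theta(1/\delta)+\gamma_k\big]+\big[\gamma_g-\gamma_k\big]+\mathrm{KL}(\tilde f^2\,|\,f^2)\le o(1).$$
The first term is at least $-o(1)$, and the others are nonnegative. So all three tend to zero. Since $\gamma_k$ is strictly decreasing, $k=g$ for large $n$. Let $C_n$ be the cycle in the ball around $o$. Theorem 3.4(iii) applies to $\tilde f$, and Pinsker's inequality transfers its conclusion to $f$.

It remains to compare distances in $U_g$ and in $G$. Suppose a vertex of the ball is at distance $m\le R/2$ from the cycle in $U_g$. A shorter path to $C_n$ in $G$ would create a second cycle within distance $R/2+g\le R$ of a point of $C_n$. This contradicts (H2). Since $w_n=o(R)$, the two distances agree outside a set of mass $o(1)$. □

## 5. Examples and applications

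We check the hypotheses for random graphs, deduce the extremal result, and give explicit graphs that attain it.

**5.1. Random regular graphs.** Three known facts about $G_n$ are needed.

(a) For each $\eta>0$, $\lambda(G_n)\ge\lambda_r-\eta$ with probability tending to one (Friedman [9]).

(b) With probability tending to one, every ball of radius $\lfloor\frac15\log_qn\rfloor$ contains at most one cycle (Lubetzky and Sly [12], Lemma 2.1).

(c) For each fixed $k$, the numbers of cycles of lengths $3,\ldots,k$ converge jointly to independent Poisson variables with means $\theta_3,\ldots,\theta_k$ (Bollobás [3], Wormald [18]).

PROOF OF THEOREM 1.1. Choose $\eta_n\to0$ so slowly that (a) holds with $\eta=\eta_n$. Let $\mathscr G_n$ be the set of graphs that satisfy this bound and the property in (b). Theorems 4.2 and 4.3 apply to sequences drawn from the sets $\mathscr G_n$. So the first holds uniformly on $\mathscr G_n$, and the second holds uniformly on its members with any given bound on the girth. By (c), the girth converges in law and is therefore tight. All three statements follow. □

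**5.2. The largest log-Sobolev constant.**

PROOF OF THEOREM 1.2. Theorem 4.1 and $\gamma_g>\gamma_\infty$ give the lower bound on $\lambda_r/\alpha^*(n)$ and the assertion about the girth.

For each fixed $k$, (c) shows that the probability of $g(G_n)>k$ has a positive limit. So for all large admissible $n$, some graph in $\mathscr G_n$ has girth greater than $k$. Letting $k$ grow slowly with $n$ gives graphs that satisfy (H1) and (H2) and have $g\to\infty$. Theorem 4.2 applies to them. □

**EXAMPLE 5.1.** *Ramanujan Cayley graphs.* Let $q\equiv1\pmod4$ be prime. The $(q+1)$-regular graphs of [13] have $\lambda\ge\lambda_r$ and girth at least $(\frac23-o(1))\log_qn$. By Theorem 4.2, they satisfy
$$\frac{\lambda_r}{\alpha}=\log n-aw_n\log q-\log w_n-h+\frac{2q}{q-1}\log q-\log(q+1)+o(1).$$
Their value of $1/\alpha$ is thus within $o(1)$ of the least possible for their degree and size.

## APPENDIX

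Here we maximize $J$ on the graphs with one cycle. From the body of the paper we use only Section 2, Theorem 3.1, and the definitions of $S_m$ and $E$.

**THEOREM A.1.** *For $3\le k<\infty$, the supremum of $J(x)$ over all cores of $U_k$ and all unit vectors $x$ is the number $\gamma_k$ in (1.4). It is attained at a vector $Ey\in\ell^2(S_1)$. The sequence $\gamma_k$ decreases strictly to $\gamma_\infty$.*

The proof uses two operations that do not decrease $J$.

*Flattening.* Let $x\ge0$, and let $v\in\Lambda$ have $\kappa$ children. Let $B$ be the set of boundary points that descend from $v$, and let $x_B$ be the restriction of $x$ to $B$. Put
$$s=\frac{\|x_B\|}{\sqrt\kappa},\qquad X=\sum_{e\in B}t^{d(v,\bar e)}x_e,\qquad F(v)=\sum_{e\in\partial\Lambda}Q(v,\bar e)x_e-X .$$
To *flatten at $v$*, remove the strict descendants of $v$ from $\Lambda$ and give each child of $v$ the value $s$. This preserves the norm.

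**LEMMA A.2.** *If $F(v)\ge(r-\kappa)s$, then flattening at $v$ does not decrease $J$.*

PROOF. Since $\sum_Bq^{-d(v,\bar e)}=\kappa$, the Cauchy–Schwarz inequality gives $X\le\kappa s$. Flattening changes $X$ to $\kappa s$. Put
$$J_B=\beta\sum_{e,e'\in B}t^{d(\bar e,\bar e')}x_ex_{e'}-H(x_B).$$
Up to terms that flattening does not change, $J=J_B+\beta\,\Xi(X)$, where
$$\Xi(X)=(Q(v,v)-1)X^2+2X\sum_{e\notin B}Q(v,\bar e)x_e .$$
The function $\Xi$ is convex and $\Xi'(X)=2F(v)$. So $\beta\,\Xi$ increases by at least $2\beta F(v)(\kappa s-X)$.

Now place $v$ and its descendants in the tree, and make the other $r-\kappa$ neighbors of $v$ boundary points with value $s$. There, $J=J_B+2\beta(r-\kappa)sX$ up to terms that flattening does not change. The flattened vector gives equality in Theorem 3.1. So flattening lowers $J_B$ by at most $2\beta(r-\kappa)s(\kappa s-X)$. □

*Rearrangement.* Consider the $q$-adic intervals $[iq^j,(i+1)q^j)$, with $i\ge0$ and $j\in\mathbb Z$. Join each to the interval of length $q^{j+1}$ that contains it. This gives the $r$-regular tree. Its quotient under dilation by $q^k$ is $U_k$, and the intervals $[0,q^j)$ project to the cycle. The intervals above $\partial\Lambda$ partition $(0,\infty)$.

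Given $x>0$, define $\rho=x_I|I|^{-1/2}$ on each interval $I$ of this partition. Then $\rho(q^ks)=q^{-k/2}\rho(s)$. Conversely, take a positive function with this scaling that is constant on the parts of a finite $q$-adic partition of $[1,q^k)$. It comes from a vector $x$, which is unique up to refinement. So we may write $J(\rho)$.

Put $z(I)=|I|^{-1/2}\int_I\rho$. For an interval $I$ above $\Lambda$,
$$z(I)=\sum_{e\subset I}t^{1+d(\bar e,I)}x_e,\tag{A.1}$$
where the sum and the distances are taken in the covering tree. Also
$$\sum_{I\supset\bar e\cup\bar e'}t^{2+d(\bar e,I)+d(\bar e',I)}=\frac{t^{d(\bar e,\bar e')}}{q-1}.$$
Squaring (A.1) and summing modulo dilation gives, for unit $x$,
$$J(\rho)=\log q\sum_{I\in\Lambda}z(I)^2+\sum_{I\in\partial\Lambda}z(I)^2\log z(I)^2.\tag{A.2}$$

Let $\rho^*$ be the decreasing rearrangement of $\rho$. Each set $\{\rho>y\}$, $y>0$, is a finite union of $q$-adic intervals, apart from the point 0. Its measure is multiplied by $q^k$ when $y$ is multiplied by $q^{-k/2}$. Up to such multiplications, $\rho$ takes finitely many values. Hence $\rho^*$ is a function of the same kind as $\rho$.

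**LEMMA A.3.** *Rearrangement preserves the norm, and $J(\rho^*)\ge J(\rho)$. Equality implies*
$$\rho(s)\ge\rho(s')\quad\text{whenever}\quad0<s<q^j\le s',\ j\in\mathbb Z.\tag{A.3}$$

PROOF. Take $\eta>0$ so small that $|I|^{1/2}\rho>\eta$ throughout $I$ for every $I\in\Lambda$, and likewise for $\rho^*$ and its core. Refine $\Lambda$ to the core of all intervals with this property, and do the same for $\rho^*$.

The intervals of length $q^j$ in $\Lambda$ now partition $\{\rho>\eta q^{-j/2}\}$. Those in $\partial\Lambda$ partition $\{\eta q^{-(j+1)/2}<\rho\le\eta q^{-j/2}\}$, and $\rho$ is constant on each of them. So the multiset of boundary values is the same for $\rho$ and $\rho^*$. This accounts for the norm and for the second sum in (A.2).

Fix $j$, and compare the numbers $\int_I\rho$, over $I\in\Lambda$ of length $q^j$, with the corresponding numbers for $\rho^*$. The two lists have the same length and the same total. Any $l$ terms of the first sum to at most $\int_0^{lq^j}\rho^*$. So the second list majorizes the first. Its sum of squares is strictly larger unless the lists agree up to order.

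If the lists agree, some $I$ has $\int_I\rho=\int_0^{q^j}\rho^*$. Then $\rho\le\inf_I\rho$ outside $I$. Since $\rho$ is unbounded near 0, we must have $I=[0,q^j)$. This is (A.3). □

PROOF OF THEOREM A.1. *The supremum.* By continuity we may take $x>0$, and by rearrangement we may assume (A.3). Let $v\in\Lambda$ be a child of a cycle vertex, so that $v=[iq^j,(i+1)q^j)$ with $1\le i<q$. By (A.3),
$$qs^2=\int_v\rho^2\le z([0,q^j))^2 .$$
By (A.1), the boundary intervals inside $[0,q^j)$ contribute $t\,z([0,q^j))\ge s$ to $F(v)$. So Lemma A.2 allows us to flatten at $v$, and this preserves (A.3). Doing so at every such $v$ reduces the core to the cycle.

The supremum is therefore attained at some $x\in\ell^2(S_1)$. As in Theorem 3.1, we may take $x>0$. By the equality case of Lemma A.3, (A.3) holds for both orientations of the cycle.

At a cycle vertex $v=[0,q^{j+1})$, the quantity $F(v)$ has two parts, one from each direction around the cycle. One part is $z([0,q^j))\ge\max_{\bar e=v}x_e\ge s$. The other is at least $s$ by reversing the orientation. Since $r-\kappa=2$, flattening at $v$ gives another maximizer. After doing this at each cycle vertex, we have $x=Ey$. Finally,
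$$J(Ey)=\langle y,Py\rangle\log q-H(y)-\log(q-1),$$
which is the expression in (1.4).

*Strict monotonicity.* Put $c_0=(1-t)/(1+t)$ and $c_1=t/(1-t^2)$. Since $1/\widehat P(\theta)=c_0+c_1(2-2\cos\theta)$,
$$\langle y,Py\rangle=\max_W\mathcal B(y,W),\qquad\mathcal B(y,W)=2\langle y,W\rangle-c_0\|W\|^2-c_1\sum_i(W_{i+1}-W_i)^2 .$$
Let $y>0$ be a maximizer for (1.4) on $\mathbb Z_{k+1}$. Put $W=Py$ and $\Gamma=\gamma_{k+1}+\log(q-1)$. The Lagrange equations and the formula for $P^{-1}$ give
$$W_i\log q=y_i(\Gamma-\log y_i^2),\qquad y_i=c_0W_i+c_1(2W_i-W_{i-1}-W_{i+1}).$$
Also, the quantity
$$\Psi(y,W)=\mathcal B(y,W)\log q+\sum_iy_i^2(\log y_i^2-\Gamma)$$
vanishes at this pair.

Label the cycle so that $W_0$ is smallest. Delete site 0 to get vectors $y'$ and $W'$ on a cycle of length $k$. The two equations at $i=0$ give
$$\Psi(y',W')=c_1\log q\,\big\{W_0(W_1+W_{-1}-2W_0)+2(W_1-W_0)(W_{-1}-W_0)\big\}\ge0 .$$
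Since $0<\|y'\|<1$, we have $-H(y')>\sum y_i'^2\log y_i'^2$. Hence
$$\langle y',Py'\rangle\log q-H(y')>\Gamma\|y'\|^2,$$
and so $\gamma_k>\gamma_{k+1}$.

*The limit.* Cut the cycle at a uniformly chosen edge, and regard $Ey$ as a vector on the boundary of a path in the tree, with two extra zeros. The term $(i,m)$ in (1.4) is lost with probability at most $|m|/k$. Theorem 3.1 then gives $\gamma_k\le\gamma_\infty+C/k$.

For the reverse bound, put $\ell=(q+1)/(q-1)$ and consider the unit vector $y_i=\ell^{-1/2}t^{|i|}$ on $\mathbb Z$. It satisfies $(Py)_i=(|i|+\ell)y_i$. So
$$\langle y,Py\rangle\log q-H(y)-\log(q-1)=\ell\log q-\log(q+1)=\gamma_\infty .$$
Truncating $y$ to $|i|<k/2$ and using it in (1.4) gives $\liminf\gamma_k\ge\gamma_\infty$. □

**COROLLARY A.4.** *If*
$$\big(\widehat P(0)-\widehat P(2\pi/k)\big)\log q\ge\frac{k\log(k-1)}{k-2},$$
*then the constant vector is a maximizer in (1.4), and*
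$$\gamma_k=\frac{\sqrt q+1}{\sqrt q-1}\log q-\log\big(k(q-1)\big).$$
*This applies when $r=3$ and $3\le k\le11$.*

PROOF. Let $\bar y$ be the projection of a unit vector $y$ on the constants. Then
$$\langle y,Py\rangle\le\widehat P(0)-\big(\widehat P(0)-\widehat P(2\pi/k)\big)\|y-\bar y\|^2 .$$
Combine this with (2.4) for $l=k$. In the stated condition, the left side decreases with $k$ and the right side increases. For $q=2$ and $k=11$, they are $2.92\ldots$ and $2.81\ldots$. □
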